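\documentclass[smallextended,envcountsect]{svjour3}
\usepackage{amsmath,amsfonts,amssymb}
\smartqed

\begin{document}
\title{Sharp Error Bounds for Extremal Copula Integrals of Discontinuous Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the largest value of the integral of a discontinuous function with respect to a $d$-dimensional copula. The assignment method of Hofer and Iac\`o encloses this value between two bounds computed on a grid of mesh $1/n$, and is known to converge for continuous integrands. We replace continuity by a one-sided geometric condition and prove an explicit error bound which does not depend on $d$ and has optimal order. For piecewise Lipschitz functions on polygons the error is $O(\log n/n)$, and the logarithm is needed. On polyhedra in dimension $d\geq3$ it decays like a power of $n$, and we show by means of progression-free sets that the exponent can be arbitrarily small. We also prove convergence for piecewise continuous functions with subanalytic pieces, and give applications to uniformly distributed sequences and first-to-default swaps.
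\end{abstract}

\section{Introduction}\label{intro}
If only the marginal laws of a random vector are known, the worst case of an expectation is found by maximizing an integral $\int f\,dC$ over all copulas $C$. In many problems of this kind $f$ has jumps. This is so for the probability of an event, for digital options and for credit derivatives. A copula can put all of its mass on the set where $f$ jumps, so this set cannot be neglected, however small its Lebesgue measure is.\\

Hofer and Iac\`o \cite{hi} showed that, for a step function on an $n\times n$ grid, the maximum is attained by a shuffle of $M$ which solves a linear assignment problem. Approximating $f$ by step functions from below and from above, they obtained bounds $L_n$ and $U_n$ for the optimal value. They proved that $U_n-L_n\to0$ for continuous $f$, with rate $1/n$ for Lipschitz $f$; see \cite[Theorem 2.2 and Corollary 2.1]{hi}. They also suggested that continuity might be relaxed, and observed convergence numerically for a discontinuous integrand from credit risk. Iac\`o, Thonhauser and Tichy \cite{itt} related the method to optimal transport, and Preischl \cite{pre} extended it to all dimensions, again for continuous $f$. The error estimates for related schemes by Alfonsi et al.\ \cite{acel} and by Neufeld and Xiang \cite{nx} rest on Lipschitz or smoothness assumptions.\\

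Less is known in the presence of jumps. Duality holds in great generality by the work of Kellerer \cite{kel}. For distribution functions of sums and similar monotone functionals, Puccetti and R\"uschendorf \cite{pr} compute bounds by discretization and rearrangement. Recently C\^ot\'e and Wang \cite{cw} studied the case of indicator functions. Among other things they proved that a strictly star-shaped set, its interior and its closure have the same maximal probability \cite[Proposition 5]{cw}. We are not aware of an earlier estimate of $U_n-L_n$ which covers even all step functions on polygons.\\

Our main result, Theorem \ref{main}, is such an estimate in every dimension. It assumes that within distance $\kappa r$ of a point $x$ there is a cube of radius $r$ on which $f$ is almost as large as $f(x)$. For piecewise Lipschitz functions we obtain the following orders of $U_n-L_n$, where $\beta>0$ depends on the pieces.
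\begin{center}
\begin{tabular}{|l|c|c|}
\hline
pieces & $d=2$ & $d\geq3$\\
\hline
polyhedral & $\log n/n$ (sharp) & $n^{-\beta}$ (no uniform $\beta$ exists)\\
semialgebraic & $n^{-\beta}$ & $(\log n)^{-\beta}$\\
\hline
\end{tabular}
\end{center}
In contrast, the upper and lower Riemann sums of all these functions differ by $O(1/n)$.\\

The paper is organized as follows. Section \ref{mainsec} contains the error bound, the examples which show its sharpness, and the convergence theorem for pieces with cusps. In Section \ref{appl} we return to the two applications considered in \cite{hi}.

\section{Main Results}\label{mainsec}

Let $d\geq2$. We identify a copula with a probability measure on $[0,1]^d$ with uniform marginals, see \cite{nelsen}, and write $\mathcal C$ for the set of copulas. For a Borel function $f\colon[0,1]^d\to[0,1]$ we put
\begin{equation*}
 V(f)=\sup_{C\in\mathcal C}\int_{[0,1]^d}f\,dC.
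\end{equation*}
Other bounded functions, as well as infima, are covered by an affine change of $f$. We write $|\cdot|$ for Lebesgue measure, $\|\cdot\|$ for the maximum norm and $Q(y,r)=\{z:\|z-y\|<r\}$.\\

The intervals $[\frac{j-1}n,\frac jn[$, $1\le j\le n$, are called cells, and products of $d$ cells are called grid cubes. On each grid cube, let $\underline f_n$ and $\overline f_n$ be the infimum and the supremum of $f$ over that cube. The hyperplanes $x_i=j/n$ are null sets for every copula. We define
\begin{equation*}
 L_n=V(\underline f_n),\qquad U_n=V(\overline f_n),\qquad \Delta_n=U_n-L_n,
\end{equation*}
so that $L_n\le V(f)\le U_n$. Both bounds are values of linear programs whose variables are the masses of the grid cubes \cite[Theorem 3.1]{pre}. A copula which is optimal for $\underline f_n$ is optimal for $f$ up to $\Delta_n$. For $d=2$ it can be taken to be a shuffle of $M$ \cite[Theorem 2.1]{hi}, that is, a copula carried by the graph of a piecewise linear bijection with finitely many pieces of slope $\pm1$.\\

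We use three standard facts. First, $g(x)\le\sum_iw_i(x_i)$ implies $V(g)\le\sum_i\int_0^1w_i$. Second, by linear programming duality there are functions $u_1,\dots,u_d$, constant on cells, such that
\begin{equation}\label{dual}
 u_i\geq0,\qquad \sum_{i=1}^du_i(x_i)\geq\underline f_n(x)\ \text{ on }[0,1[^d,\qquad \sum_{i=1}^d\int_0^1u_i=L_n.
\end{equation}
Here $u_i\ge0$ is achieved by adding constants with sum zero, since $\sum_i\min u_i\geq0$. Third, a measure $\mu$ whose marginals are at most Lebesgue measure is dominated by a copula. Indeed, if its mass is $t<1$, add to $\mu$ the product of the missing parts of the marginals, divided by $(1-t)^{d-1}$.\\

A routine compactness argument identifies the limits of the two bounds.

\begin{proposition}\label{limits}
Let $f_*$ and $f^*$ be the lower and upper semicontinuous envelopes of $f$. Then $L_n\to V(f_*)$ and $U_n\to V(f^*)$.
\end{proposition}
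\begin{proof}
Off the grid hyperplanes we have $\underline f_n\le f_*$ and $\overline f_n\geq f^*$, so $L_n\le V(f_*)$ and $U_n\geq V(f^*)$. Since $\liminf\underline f_n\geq f_*$, Fatou's lemma gives $\liminf L_n\geq V(f_*)$. Choose a subsequence which realizes $\limsup U_n$ and along which optimal copulas for $\overline f_n$ converge weakly to some $C\in\mathcal C$. For continuous $g\geq f^*$ we have $\overline f_n\le g+o(1)$ uniformly, hence $\limsup U_n\le\int g\,dC$. Now let $g$ decrease to $f^*$. \qed
\end{proof}

In particular $\Delta_n\to0$ if $f$ is continuous $C$-a.e.\ for every copula $C$, as suggested in \cite{hi}. However, this hypothesis already excludes a jump along the diagonal. The following condition allows such jumps.

\begin{definition}[Accessible Function]\label{acc}
Let $\kappa>0$ and let $\omega\colon]0,1]\to[0,\infty[$ be nondecreasing. We call $f$ $(\kappa,\omega)$-accessible if for every $r\in\,]0,1]$ there are sets $E_1,\dots,E_d\subseteq[0,1]$, possibly empty, with the following properties.
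\begin{enumerate}
\item[(i)] The open $r$-neighborhoods $E_i^r$ of these sets satisfy $\sum_i|E_i^r|\le\omega(r)$.
\item[(ii)] If $f(x)>\omega(r)$ and $x_i\notin E_i$ for all $i$, then there is a cube $Q(y,r)\subseteq[0,1]^d$ with $\|y-x\|\le\kappa r$ on which $f\geq f(x)-\omega(r)$.
\end{enumerate}
\end{definition}

The condition is void for those $r$ with $\omega(r)\geq1$. The direction from $x$ to $y$ may depend on $x$ and $r$ in an arbitrary way.

\begin{theorem}\label{main}
Let $f$ be $(\kappa,\omega)$-accessible and put $\gamma=1/\kappa$. Then for every $n\geq1$,
\begin{equation}\label{mainbound}
 U_n-L_n\le\Bigl(\frac{1+\gamma}{n}\Bigr)^{\gamma}\Bigl(1+2\gamma\int_{1/n}^1\frac{\omega(r)}{r^{1+\gamma}}\,dr\Bigr).
\end{equation}
In particular, $L_n$ and $U_n$ converge to $V(f)$ if $\omega(r)\to0$ as $r\to0$.
\end{theorem}

\begin{proof}
Put $h=1/n$, take $u_1,\dots,u_d$ as in \eqref{dual} and extend them by zero to $\mathbb R$. Fix $r\in\,]h,1]$, put $s=r-h$ and define
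\begin{equation*}
 w_i(t)=\sup_{|y-t|\le\kappa r+h}\ \inf_{|z-y|<s}u_i(z)\geq0.
\end{equation*}
We claim that for all $x,x'$ in the same grid cube
\begin{equation}\label{point}
 f(x)\le\omega(r)+\sum_{i=1}^d\bigl(w_i(x_i')+\mathbf 1_{E_i^r}(x_i')\bigr).
\end{equation}
This is clear if $f(x)\le\omega(r)$ or if $x_i\in E_i$ for some $i$. Otherwise let $y$ be as in Definition \ref{acc}. The grid cube of any $z\in Q(y,s)$ lies in $Q(y,r)$, so $\sum_iu_i(z_i)\geq f(x)-\omega(r)$. We take the infimum over each $z_i$ separately and use $\|y-x'\|\le\kappa r+h$. This proves \eqref{point}. Taking the supremum over $x$ and integrating over $x'$, we get
\begin{equation}\label{Uw}
 U_n\le2\omega(r)+\sum_{i=1}^d\int_{\mathbb R}w_i.
\end{equation}

For $\tau\geq0$ let $\mathcal J_{i,\tau}$ be the finite family of connected components of $\{u_i>\tau\}$, and put
\begin{align*}
 N(s)&=\sum_{i=1}^d\int_0^\infty\#\{J\in\mathcal J_{i,\tau}:|J|\geq2s\}\,d\tau,\\
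 m(s)&=\sum_{i=1}^d\int_0^\infty\sum_{J\in\mathcal J_{i,\tau}}\min(|J|,2s)\,d\tau=2\int_0^sN(t)\,dt.
\end{align*}
By \eqref{dual} we have $\sum_i\int_0^\infty\sum_J|J|\,d\tau=L_n$. In particular $m\le L_n$.

We have $w_i(t)>\tau$ exactly if $t$ is within $\kappa r+h$ of a point $y$ such that $]y-s,y+s[$ lies in some $J\in\mathcal J_{i,\tau}$. This requires $|J|\geq2s$, and for such a $J$ the points $t$ in question form an interval of length $|J|-2s+2(\kappa r+h)$. Summing over $J$ and $i$ and integrating over $\tau$ gives
\begin{equation}\label{layer}
 \sum_{i=1}^d\int_{\mathbb R}w_i\le L_n-m(s)+2(\kappa r+h)N(s).
\end{equation}

The functions $u_i$ do not depend on $r$, so we can now let $r$ vary. The function $F(r)=\Delta_n+m(r-h)$ is Lipschitz on $[h,1]$, with $F(h)=\Delta_n$ and $F(1)\le U_n\le1$. By \eqref{Uw} and \eqref{layer},
\begin{equation*}
 F(r)\le(\kappa r+h)F'(r)+2\omega(r)\quad\text{for almost all }r\in[h,1].
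\end{equation*}
Since $\gamma\kappa=1$, it follows that
\begin{equation*}
 \frac{d}{dr}\bigl((\kappa r+h)^{-\gamma}F(r)\bigr)\geq-2\omega(r)(\kappa r)^{-1-\gamma}.
\end{equation*}
Integration from $h$ to $1$ yields
\begin{equation*}
 \bigl((\kappa+1)h\bigr)^{-\gamma}\Delta_n\le\kappa^{-\gamma}\Bigl(1+2\gamma\int_h^1\frac{\omega(r)}{r^{1+\gamma}}\,dr\Bigr),
\end{equation*}
which is \eqref{mainbound}. \qed
\end{proof}

Bounding a monotone quantity by its own increment is the hole-filling idea of Widman \cite{wid}. Gaps are counted in a related way in dimension estimates for porous sets; see e.g.\ \cite{kr}.\\

A continuous function with modulus of continuity $\omega_f$ is accessible with $\kappa=1/2$ and $\omega(r)=\omega_f(r)+6dr$: take $y=x$ and $E_i=[0,r]\cup[1-r,1]$. Thus Theorem \ref{main} contains the convergence of the bounds proved in \cite{hi,pre}, and the rate $1/n$ for Lipschitz functions. Jumps become possible at $\kappa=1$. If $\omega$ vanishes near zero, then \eqref{mainbound} has order $n^{-1/\kappa}$, uniformly in $d$. This order is optimal.

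\begin{theorem}\label{sharp}
For every $\kappa>1$ there are $r_0,c>0$ with the following property. For every $n$ and all sufficiently large $d$ there is a compact set $A\subseteq[0,1]^d$ such that $f=\mathbf 1_A$ is $(\kappa,\mathbf 1_{]r_0,1]})$-accessible and $V(f)-L_n\geq c\,n^{-1/\kappa}$.
\end{theorem}

\begin{proof}
Put $a=1/(\kappa-1)$, fix an integer $k_0>\max(a,1)$ and let $r_0=1/(2\kappa k_0)$. Define $\rho_1=\dots=\rho_{k_0+1}=r_0$ and
\begin{equation}\label{rho}
 k\rho_{k+1}=(k-1-a)\rho_k\quad\text{for }k>k_0.
\end{equation}
Then $\rho_k$ is nonincreasing and lies between two positive multiples of $k^{-1-a}$. Let $d>k_0$, $G_k=[\frac12-\rho_k,\frac12+\rho_k]$ and $\delta_k(x)=\min_{i\le k}\operatorname{dist}(x_i,G_i)$. We set
\begin{equation*}
 A=\{x\in[0,1]^d:\ \delta_k(x)\le(\kappa-1)\rho_{k+1}\text{ for }k_0\le k<d,\ \ \delta_d(x)=0\}.
\end{equation*}

Let $x\in A$ and $r\le r_0$, and let $k\le d$ be the largest index with $\rho_k\geq r$. Then $\delta_k(x)\le(\kappa-1)r$. Obtain $y$ by moving every coordinate of $x$ by $\kappa r$ towards $\frac12$, stopping at $\frac12$ if it is reached. Then $Q(y,r)\subseteq[0,1]^d$, and for $z\in Q(y,r)$ and $i\le k$,
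\begin{equation*}
 \operatorname{dist}(z_i,G_i)\le\max\bigl(\operatorname{dist}(x_i,G_i)-(\kappa-1)r,\,0\bigr).
\end{equation*}
Hence $\delta_j(z)\le\delta_j(x)$ for $j<k$ and $\delta_j(z)=0$ for $j\geq k$. So $Q(y,r)\subseteq A$, and $f$ is accessible.

Next we construct a random vector $X$ with uniform marginals. Let $J_k$ be the closed $(\kappa-1)\rho_{k+1}$-neighborhood of $G_k$. Given an event $B_k$ of probability $|J_k|$, we draw $X_k$, with new independent randomness, uniformly from $J_k$ if $B_k$ occurs and uniformly from $[0,1]\setminus J_k$ otherwise. Then $X_k$ is uniform on $[0,1]$. For $k\le k_0$ we have $|J_k|=1/k_0$, and we let $B_1,\dots,B_{k_0}$ partition the probability space. The following statement then holds for $k=k_0$:
\begin{quote}
the law of $\delta_k(X)$ consists of an atom of mass $2\sum_{i\le k}\rho_i$ at $0$ and the constant density $2k$ on $]0,(\kappa-1)\rho_{k+1}]$.
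\end{quote}
Suppose that $k>k_0$ and that the statement holds for $k-1$. Put $B_k=\{\delta_{k-1}(X)>(\kappa-1)\rho_{k+1}\}$. By \eqref{rho},
\begin{equation*}
 \mathbb P(B_k)=2(k-1)(\kappa-1)(\rho_k-\rho_{k+1})=2\rho_k+2(\kappa-1)\rho_{k+1}=|J_k|.
\end{equation*}
We have $\delta_k(X)=\operatorname{dist}(X_k,G_k)$ on $B_k$ and $\delta_k(X)=\delta_{k-1}(X)$ elsewhere, so the statement holds for $k$. It follows that $V(f)\geq\mathbb P(X\in A)=2\sum_{k\le d}\rho_k$.

Finally, $A\subseteq\bigcup_k\{x:x_k\in G_k\}$. If a grid cube lies in $A$, then for some $k$ its $k$-th side lies in $G_k$, which forces $2\rho_k\geq1/n$. Thus $L_n$ is at most the sum of $2\rho_k$ over these $k$, and
\begin{equation*}
 V(f)-L_n\geq\sum_{k\le d,\ 2\rho_k<1/n}2\rho_k.
\end{equation*}
For large $d$ this is at least $c\,n^{-a/(1+a)}=c\,n^{-1/\kappa}$, with $c$ depending only on $\kappa$. \qed
\end{proof}

We now turn to the integrands which occur in applications.

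\begin{definition}[Piecewise Continuous Function]\label{pw}
Let $[0,1]^d$ be the union of finitely many compact sets $P$, called pieces, each of which is the closure of its interior. We call $f$ piecewise continuous if there are continuous functions $f_P$ on the pieces such that $f=f_P$ in the interior of $P$ and
\begin{equation}\label{ridge}
 f(x)\le\max_{P\ni x}f_P(x)\quad\text{for all }x.
\end{equation}
If all $f_P$ are H\"older continuous with exponent $\alpha\in\,]0,1]$, we call $f$ piecewise $\alpha$-H\"older, or piecewise Lipschitz if $\alpha=1$.
\end{definition}

Condition \eqref{ridge} holds whenever every boundary point is assigned to one of the adjacent pieces. It cannot be omitted: the indicator function of the diagonal has $V(f)=1$ and $L_n=0$ for all $n$.

\begin{corollary}\label{cone}
Let $f$ be piecewise $\alpha$-H\"older. Suppose that there are $\kappa\ge1$ and $r_0>0$ such that for every piece $P$, every $x\in P$ and every $r\le r_0$ there is a cube $Q(y,r)\subseteq P$ with $\|y-x\|\le\kappa r$. Then $\Delta_n=O(n^{-\min(\alpha,1/\kappa)})$ if $\alpha\neq1/\kappa$, and $\Delta_n=O(n^{-\alpha}\log n)$ if $\alpha=1/\kappa$.
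\end{corollary}
\begin{proof}
Given $x$, choose a piece $P\ni x$ with $f(x)\le f_P(x)$. On $Q(y,r)$ we have $f=f_P\geq f(x)-O(r^\alpha)$. So Theorem \ref{main} applies with $E_i=\emptyset$ and $\omega(r)=Kr^\alpha$ for a large constant $K$. \qed
\end{proof}

A convex piece which contains a cube $Q(z,\rho)$ satisfies the hypothesis with $\kappa=1/\rho$ and $r_0=\rho$: take $y=x+(r/\rho)(z-x)$. Hence the corollary covers all polyhedral pieces, and more generally all pieces with a uniform interior cone condition, such as Lipschitz domains.\\

In the plane the exceptional sets $E_i$ allow us to take $\kappa=1$, however acute the corners are. By a strip of order $k\geq1$ we mean a set
\begin{equation*}
 \{(x,y):a\le x\le b,\ \varphi(x)\le y\le\psi(x)\},\qquad a<b,
\end{equation*}
where $\varphi,\psi$ are monotone and $\frac1k$-H\"older, and $\psi(x)-\varphi(x)\geq c\min(x-a,b-x)^k$ for some $c>0$. A polygon is a finite union of strips of order $1$. By cylindrical decomposition and the \L ojasiewicz inequality \cite[Chapter 2]{bcr}, a compact semialgebraic set in the plane which is the closure of its interior is a finite union of strips of some order $k$.

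\begin{corollary}\label{plane}
Let $d=2$ and let $f$ be piecewise $\alpha$-H\"older, the pieces being strips of order $k$. Then $\Delta_n=O(\log n/n)$ if $\alpha=k=1$, and $\Delta_n=O(n^{-\min(\alpha,1/k^2)})$ otherwise.
\end{corollary}
\begin{proof}
Let $K\geq2$ be a large constant. Let $E_1$ consist of the points within $Kr^{1/k^2}$ of an endpoint $a$ or $b$ of one of the strips, and let $E_2=\emptyset$. Given $(x,y)$ with $x\notin E_1$, choose a strip $P\ni(x,y)$ with $f(x,y)\le f_P(x,y)$. Then $\psi(x)-\varphi(x)\geq cK^kr^{1/k}$, and by symmetry we may assume $\psi(x)-y\geq\frac12cK^kr^{1/k}$. For large $K$, H\"older continuity gives $\psi\geq y+2r$ on $[x-2r,x+2r]\subseteq[a,b]$. By monotonicity, $\varphi\le y$ on one of the two halves of this interval. So $P$ contains a square of side $2r$ with a corner at $(x,y)$. Theorem \ref{main} applies with $\kappa=1$ and $\omega(r)=O(r^\alpha+r^{1/k^2})$. \qed
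\end{proof}

The logarithm is needed already for a union of two triangles. The same example shows that the optimality of shuffles of $M$ does not extend from grid squares to polygons.

\begin{theorem}\label{tri}
Let $f$ be the indicator function of
\begin{equation*}
 A=\{(x,y)\in[0,1]^2:\ 2\min(x,y)\le\max(x,y)\le4\min(x,y)\}.
\end{equation*}
Then $V(f)=6/7$, no shuffle of $M$ attains this value, and
\begin{equation*}
 V(f)-L_n\geq\frac{\log_8n}{2n}\quad\text{for all }n\geq1.
\end{equation*}
\end{theorem}
\begin{proof}
Put $a_j=8^{-j}$, $H_j=\,]a_j/8,a_j/2]$ and $H=\bigcup_{j\geq0}H_j$, so that $|H|=3/7$. A point $y\in\,]0,1]\setminus H$ lies in some $]a_j/2,a_j]$, and then $[y/4,y/2]\subseteq H_j$. Hence
\begin{equation}\label{cover}
 f(x,y)\le\mathbf 1_H(x)+\mathbf 1_H(y)\quad\text{for }(x,y)\neq(0,0),
\end{equation}
and $V(f)\le6/7$. Conversely, spread the mass $|H_j|$ uniformly on the segment from $(a_j/8,a_j/2)$ to $(a_j/2,a_j)$, and do the same on its mirror image. These segments lie in $A$, and the marginals have density $1$ on $H$ and $3/4$ elsewhere. So $V(f)=6/7$.

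An optimal copula gives equality in \eqref{cover} almost everywhere, so almost every point with $x\in H$ lies in $A$. Near $x=0$ a shuffle of $M$ is carried by a line $y=c\pm x$, which misses $A$ for small $x>0$. Hence it is not optimal.

If a grid square lies in $A$, then its closure lies in $A\setminus\{(0,0)\}$, and by \eqref{cover} one of its closed sides lies in $H$. Thus $L_n\le2|H'|$, where $H'$ is the union of the cells whose closure lies in $H$. Let $8^j\le n$ and $t=na_j/8\geq1/8$. The number of these cells in $H_j$ is
\begin{equation*}
 \max(\lfloor4t\rfloor-\lfloor t\rfloor-1,\,0)\le3t-\tfrac14=n|H_j|-\tfrac14.
\end{equation*}
For the inequality, note that $l=\lfloor4t\rfloor-4\lfloor t\rfloor$ satisfies $l\le3$ and $t-\lfloor t\rfloor\geq l/4$. There are at least $\log_8n$ such indices $j$, so $|H'|\le3/7-(\log_8n)/(4n)$. \qed
\end{proof}

In dimension three nothing like Corollary \ref{plane} is true. We show this by forcing a self-similar dual solution with finitely many thin wedges. Our tool is Behrend's theorem \cite{beh}: there are subsets of $\{1,\dots,m\}$ with $m^{1-o(1)}$ elements and without nontrivial three-term arithmetic progressions. Taking such sets as digits is a known way to obtain Cantor sets without approximate progressions; see Fraser, Shmerkin and Yavicoli \cite{fsy}.\\

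Let $B\subseteq\{1,\dots,m\}$ be progression-free, and put $\mathcal D=5B$ and $b=60m$. We work in base $b$ and call the digits $15m,\dots,b-1$ markers. For a finite word $w$ of digits, $[w]$ is the closed $b$-adic interval in $[0,1]$ with address $w$. Let $\mathcal D^*$ be the set of finite words over $\mathcal D$, including the empty word. For a marker $g$ and a sign $\sigma$ put
\begin{align*}
 S_g&=\bigcup_{w\in\mathcal D^*}\operatorname{int}[wg],\\
 W_\sigma&=\{(x,y,z)\in[0,1]^3:\ 0\le\sigma(x-2y+z)\le|z-y|/b\}.
\end{align*}
The set $W_\sigma$ is a union of two convex polytopes with nonempty interior.

\begin{lemma}\label{wedge}
For every marker $g$ and every digit $j\notin\mathcal D\cup\{g\}$ there are markers $g',g''$ and a sign $\sigma$ such that
\begin{enumerate}
\item[(a)] $W_\sigma$ is disjoint from $S_g\times S_{g'}\times S_{g''}$;
\item[(b)] for every $w\in\mathcal D^*$ there are affine maps $y\colon[wj]\to[wg']$ and $z\colon[wj]\to[wg'']$ with slopes $\pm1/3$ such that $(x,y(x),z(x))\in W_\sigma$ for all $x\in[wj]$.
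\end{enumerate}
\end{lemma}
\begin{proof}
Distinct elements of $\mathcal D\cup\{g\}$ differ by at least $5$. So there is an integer $e\in[0,b]$ with $|e-j|\le1$ whose distance from this set is at least $2$. For the same reason we can choose $\sigma$ such that $\sigma(p-e)\neq2$ for all $p\in\mathcal D\cup\{g\}$. One of the two values $g'=\lceil e/2\rceil+15m$ and $g'=\lceil e/2\rceil+25m$ satisfies $|2g'-g|\geq10m$. We take it and put $g''=2g'-e$. Then $15m\le g'\le55m$ and $30m\le g''\le50m+1$, so both are markers.

Let $(x,y,z)\in S_g\times S_{g'}\times S_{g''}$. Let $k$ be the first position at which the digits of $x,y,z$ are not one and the same element of $\mathcal D$. The digits at this position are $p\in\mathcal D\cup\{g\}$, $p'\in\mathcal D\cup\{g'\}$ and $p''\in\mathcal D\cup\{g''\}$. For $\Lambda=p-2p'+p''$ we have the following cases.
\begin{itemize}
\item If $p,p',p''\in\mathcal D$, then $\Lambda$ is a nonzero multiple of $5$.
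\item If $p'\in\mathcal D$ and $p$ or $p''$ is a marker, then $\Lambda\geq15m-10m$.
\item If $p'=g'$ and $p''\in\mathcal D$, then $|p-2g'|\geq10m$, so $|\Lambda|\geq5m$.
\item If $p'=g'$ and $p''=g''$, then $\Lambda=p-e$.
\end{itemize}
In all cases $\sigma\Lambda\le-2$ or $\sigma\Lambda\geq3$. The points $x,y,z$ are interior to their intervals of level $k$, so $b^k(x-2y+z)$ differs from $\Lambda$ by less than $2$. Hence $\sigma(x-2y+z)$ is negative or larger than $b^{-k}$. Since $|z-y|/b\le b^{-k}$, this proves (a).

For (b), rescale $[w]$ to $[0,b]$. For $x\in[j,j+1]$ we have $t=(x-e+1)/3\in[0,1]$, and $y=g'+t$, $z=g''+1-t$ satisfy $x-2y+z=0$. \qed
\end{proof}

\begin{theorem}\label{poly}
Let $d\geq3$ and $\epsilon>0$. There are a finite union $A\subseteq[0,1]^d$ of convex polytopes with nonempty interior and a constant $c>0$ such that $f=\mathbf 1_A$ satisfies
\begin{equation*}
 V(f)-L_n\geq c\,n^{-\epsilon}\quad\text{and}\quad U_n-V(f)\geq c\,n^{-\epsilon}\quad\text{for all }n\geq1.
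\end{equation*}
\end{theorem}
\begin{proof}
It suffices to treat $d=3$, since we can multiply $A$ by $[0,1]^{d-3}$. By Behrend's theorem we may assume $\#\mathcal D\geq\max(4,b^{1-\epsilon})$. Fix $q\geq1$ with $12b^2(\#\mathcal D/b)^q\le1$. For each pair $(g,j)$ fix $g',g'',\sigma$ as in Lemma \ref{wedge}. Divide $[0,\frac14]$ into blocks of equal length $\ell$, one for each marker. Let $\phi_g$ and $\psi_v$ be the increasing affine maps of $[0,1]$ onto the block of $g$ and onto $[v]$, respectively. Put
\begin{equation*}
 S=\,]\tfrac14,1[\ \cup\ \bigcup_g\phi_g(S_g),\qquad H=[0,1]\setminus S.
\end{equation*}
The intervals $\phi_g([wj])$ with $w\in\mathcal D^*$ and $j\notin\mathcal D\cup\{g\}$ do not overlap, lie in $H$ and cover $H$ up to a null set. Let $A_0$ be the union, over all pairs $(g,j)$, of the sets
\begin{align*}
 &\bigl((\phi_g\circ\psi_v)\times\phi_{g'}\times\phi_{g''}\bigr)(W_\sigma),&& v\in\mathcal D^q,\\
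 &\phi_g([wj])\times[\tfrac14,1]^2,&& w\in\mathcal D^*\text{ of length less than }q.
\end{align*}
Let $A$ be the union of the three images of $A_0$ under cyclic shifts of the coordinates.

We first show that $V(f)=3|H|$. Since $S_g\cap[v]=\psi_v(S_g)$ for $v\in\mathcal D^q$, Lemma \ref{wedge}(a) gives $A\cap S^3=\emptyset$. Thus $f(x)\le\sum_i\mathbf 1_H(x_i)$ and $V(f)\le3|H|$.

For the converse we define a measure $\mu_0$ on $A_0$ whose first marginal is Lebesgue measure on $H$. Over $\phi_g([wj])$ with $w$ shorter than $q$, let the other two coordinates be uniform on $[\frac14,1]$. Over $\phi_g([vwj])$ with $v\in\mathcal D^q$ and $w\in\mathcal D^*$, put the mass on the segment
\begin{equation*}
 \bigl(\phi_g(\psi_v(x)),\ \phi_{g'}(y(x)),\ \phi_{g''}(z(x))\bigr),\qquad x\in[wj],
\end{equation*}
given by Lemma \ref{wedge}(b). This segment contributes the density $3b^{-q}$ to the second marginal on a part of $\phi_{g'}([wg'])$. Each such interval is used by at most $b^2(\#\mathcal D)^q$ triples $(g,j,v)$. So the second marginal is concentrated on $S$, with density at most $\frac14$ on $[0,\frac14]$ and at most $\frac13$ on $[\frac14,1]$. The same holds for the third marginal. The sum $\mu$ of the three cyclic shifts of $\mu_0$ is carried by $A$ and has mass $3|H|$. Its marginal densities are at most $1$, and at most $\frac12$ on $S\cap[0,\frac14]$. Hence $V(f)=3|H|$.

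Now fix one triple $(g,j,v)$, and let $k\geq0$ be the least integer with $b^k\geq n$. For $w\in\mathcal D^*$ consider the box
\begin{equation*}
 R_w=\phi_g([vw])\times\phi_{g'}([w])\times\phi_{g''}([w]).
\end{equation*}
It meets $A$, because $W_\sigma$ contains the diagonal. Call $w\in\mathcal D^{k+1}$ good if $R_w$ lies in a single grid cube. For $w_0\in\mathcal D^k$, each side of $R_{w_0}$ contains at most one multiple of $1/n$. In each coordinate the sides of the boxes $R_{w_0p}$, $p\in\mathcal D$, are pairwise disjoint. So at most three of the words $w_0p$ are not good, and there are at least $(\#\mathcal D)^k$ good words. With $\eta=\ell b^{-q-k-2}$ we have
\begin{equation}\label{good}
 (\#\mathcal D)^k\eta\geq\ell b^{-q-2}b^{-\epsilon k}\geq\ell b^{-q-2}(bn)^{-\epsilon}.
\end{equation}

A grid cube inside $A$ has a side inside $H$. So $L_n\le3|H'|$, where $H'$ is the union of the cells contained in $H$. For good $w$, the interval $\phi_g([vw0])\subseteq H$ has length $\eta$ and lies in the same cell as $\phi_g([vwg])$, which meets $S$. It is therefore disjoint from $H'$. This gives $V(f)-L_n\geq3(\#\mathcal D)^k\eta$.

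Finally, for each good $w$ add to $\mu$ the mass $\eta/2$, spread uniformly on
\begin{equation*}
 \phi_g([vwg])\times\phi_{g'}([wg'])\times\phi_{g''}([wg''])\subseteq R_w.
\end{equation*}
On this box $\overline f_n=1$. Its sides have length at least $\eta$, their interiors lie in $S\cap[0,\frac14]$, and they do not overlap for different $w$. So the marginal densities remain at most $1$, and $U_n-V(f)\geq(\#\mathcal D)^k\eta/2$. Both claims now follow from \eqref{good}. \qed
\end{proof}

It remains to treat pieces with cusps in dimension $d\geq3$. A compact set $P$ is called uniformly polynomially cuspidal if there are $c>0$ and positive integers $D,m$ such that for every $x\in P$ there is a polynomial map $p\colon[0,1]\to P$ of degree at most $D$ with
\begin{equation}\label{upc}
 p(0)=x,\qquad Q(p(t),ct^m)\subseteq P\quad\text{for }0<t\le1.
\end{equation}
Paw\l ucki and Ple\'sniak \cite{pp} introduced this notion. They proved that every compact subanalytic set which is the closure of its interior has this property. This includes the semialgebraic case.

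\begin{lemma}\label{remez}
There is $\theta=\theta(d,D)\in\,]0,1[$ with the following property. If $p$ is a nonconstant real polynomial of degree at most $D$, $T$ is a compact interval of positive length and $S$ is a Borel set with $|S\cap p(T)|\le\theta|p(T)|$, then $|T\cap p^{-1}(S)|<|T|/(2d)$.
\end{lemma}
\begin{proof}
We may assume $T=p(T)=[0,1]$, so that $\max_T|p'|\geq1$. By the Remez inequality \cite[Section 5.1]{be}, $\max_T|p'|\le(4/|E|)^{D-1}\sup_E|p'|$ for every $E\subseteq T$ of positive measure. Hence for $\delta=(16d)^{-D}$ the set $E=\{t\in T:|p'(t)|\le\delta\}$ has measure less than $1/(4d)$. As $p$ takes every value at most $D$ times, a change of variables gives $|(T\setminus E)\cap p^{-1}(S)|\le D\theta/\delta$. So $\theta=\delta/(4dD)$ works. \qed
\end{proof}

\begin{theorem}\label{cusp}
Let $f$ be piecewise continuous with uniformly polynomially cuspidal pieces, for instance subanalytic ones. Then $L_n$ and $U_n$ converge to $V(f)$. If $f$ is piecewise H\"older, then $\Delta_n=O((\log n)^{-\beta})$, where $\beta>0$ depends only on the pieces.
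\end{theorem}
\begin{proof}
We use the same $c,D,m$ for all pieces, and let $\omega$ be a common modulus of continuity of the $f_P$. Put $q=m+1$ and choose $R_0\in\,]0,1[$ such that
\begin{equation*}
 R^q\le R/4\quad\text{and}\quad 2R^q\le c\bigl(R/(8D^2)\bigr)^m\quad\text{for }0<R\le R_0.
\end{equation*}
Let $h=1/n$ and take $u_i$ as in \eqref{dual}. Let $u_i^R(t)$ be the minimum of $u_i$ over the cells whose index differs by at most $nR$ from that of the cell of $t$. Put $F(R)=U_n-\sum_i\int_0^1u_i^R$, so that $\Delta_n\le F(R)\le1$.

Fix $R\le R_0$ with $R^q\geq h$. Let $g_i=u_i^{R^q}-u_i^R\geq0$, extended by zero to $\mathbb R$. With the uncentered Hardy--Littlewood maximal operator $\mathcal M$ define
\begin{equation*}
 w_i(t)=\min\{\tau\geq0:\ \mathcal M\mathbf 1_{\{g_i>\tau\}}(t)\le\theta/3\}.
\end{equation*}
This is a local maximal function in the sense of Str\"omberg \cite{str}. The minimum exists because $g_i$ takes finitely many values. The weak type inequality, with constant $2$, gives $|\{w_i>\tau\}|\le K|\{g_i>\tau\}|$ for $K=6/\theta$. Therefore
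\begin{equation}\label{wint}
 \sum_i\int w_i\le K\sum_i\int g_i=K\bigl(F(R)-F(R^q)\bigr).
\end{equation}

Let $x,x'$ lie in the same grid cube. Choose a piece $P\ni x$ with $f(x)\le f_P(x)$ and a curve $p=(p_1,\dots,p_d)$ as in \eqref{upc}. Put $T=[0,R/(4D^2)]$, $I_i=p_i(T)$ and $S_i=\{g_i>w_i(x_i')\}$. The set $S_i$ is a union of cells. If it meets $I_i$, then the interval $I_i+[-h,h]$ contains $x_i'$ and a whole cell of $S_i$, so
\begin{equation*}
 \max(h,|S_i\cap I_i|)\le\tfrac\theta3(|I_i|+2h).
\end{equation*}
This forces $|I_i|>h$ and $|S_i\cap I_i|\le\theta|I_i|$, and Lemma \ref{remez} applies. Thus in every case $|T\cap p_i^{-1}(S_i)|<|T|/(2d)$. Consequently there is $t$ in the upper half of $T$ such that $y=p(t)$ satisfies $g_i(y_i)\le w_i(x_i')$ for all $i$.

Markov's inequality \cite[Section 5.1]{be} gives $|p_i'|\le D^2$ on $[0,1]$, so $\|y-x\|\le R/4$. The cube $Q(y,2R^q)$ lies in $P$ and within distance $R$ of $x$. It contains every grid cube whose indices differ by at most $nR^q$ from those of $y$. Hence $\sum_iu_i^{R^q}(y_i)\geq f(x)-\omega(R)$. Moreover, the indices of the cells of $y_i$ and $x_i'$ differ by at most $nR/4+1\le nR/2$, so $u_i^R(y_i)\le u_i^{R^q}(x_i')$. Altogether,
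\begin{equation*}
 f(x)-\omega(R)\le\sum_i\bigl(u_i^R(y_i)+g_i(y_i)\bigr)\le\sum_i\bigl(u_i^{R^q}(x_i')+w_i(x_i')\bigr).
\end{equation*}
We take the supremum over $x$, integrate over $x'$ and use \eqref{wint}. This gives $F(R^q)\le K(F(R)-F(R^q))+\omega(R)$, and so
\begin{equation*}
 F(R^q)\le\vartheta F(R)+\omega(R),\qquad\vartheta=\frac K{K+1}<1.
\end{equation*}
Let $R_j=R_0^{q^j}$, and for $n\geq1/R_0$ let $J$ be the largest index with $R_J\geq h$. By iteration,
\begin{equation*}
 \Delta_n\le F(R_J)\le\vartheta^J+\sum_{j<J}\vartheta^{J-1-j}\omega(R_j).
\end{equation*}
Since $J=\log_q\log n+O(1)$ and $\omega(R_j)\to0$, we get $\Delta_n\to0$. In the H\"older case $\sum_j\vartheta^{-j}\omega(R_j)$ converges. Then $\Delta_n=O(\vartheta^J)$, which is the claim with $\beta=\log(1/\vartheta)/\log q$. \qed
\end{proof}

For example, let $A\subseteq[0,1]^d$ be a compact subanalytic set which is the closure of its interior $A^\circ$. Then Proposition \ref{limits} and Theorem \ref{cusp} give $\sup_CC(A^\circ)=\sup_CC(A)$. So for these sets the conclusion of \cite[Proposition 5]{cw} holds without any assumption of star-shapedness.

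\section{Applications}\label{appl}

We now remove the continuity assumption from the two applications in \cite{hi}.

\subsection{Uniform Distribution Theory}

Let $(x_k)_{k\geq1}$ be a sequence in $[0,1[^d$ whose coordinate sequences are uniformly distributed. Every limit point of the vector of relative frequencies of the grid cubes is feasible for the linear program which defines $U_n$. Hence, for every $n$,
\begin{equation}\label{ud}
 \limsup_{N\to\infty}\frac1N\sum_{k=1}^Nf(x_k)\le U_n.
\end{equation}
Conversely, if the sequence is distributed according to an optimal copula for $\underline f_n$, then the left-hand side is at least $L_n$. So whenever $\Delta_n\to0$, the supremum of the left-hand side of \eqref{ud} over all such sequences equals $V(f)$. This covers counting problems. For instance, by Theorem \ref{tri}, the ratio of the larger to the smaller term of two uniformly distributed sequences lies in $[2,4]$ on a set of indices of upper density at most $6/7$, and this constant is best possible.

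\subsection{First-to-default Swaps}

In the model of \cite[Section 3.2]{hi} the default times are $\tau_1=-\log(1-x)/\lambda_1$ and $\tau_2=-\log(1-y)/\lambda_2$. Put $\tau=\min(\tau_1,\tau_2)$. With payment dates $0=t_0<\dots<t_m=T$, interest rate $\delta$ and recovery rates $R_1,R_2$, the discounted premium and default payments are
\begin{equation*}
 1+\sum_{i=1}^me^{-\delta t_i}\mathbf 1_{\{\tau>t_i\}}\qquad\text{and}\qquad(1-R_k)e^{-\delta\tau}\mathbf 1_{\{\tau\le T\}}.
\end{equation*}
Here $k$ is the asset which defaults first, and we take $k=1$ in case of a tie. A convention of this kind is needed: if a tie triggers both payments, then \eqref{ridge} fails.\\

The lines $\tau_1=t_i$ and $\tau_2=t_i$ cut the unit square into rectangles. The curve $\tau_1=\tau_2$, that is $y=1-(1-x)^{\lambda_2/\lambda_1}$, joins opposite corners of each rectangle $t_{i-1}\le\tau_1,\tau_2\le t_i$. There its slope lies between two positive constants, so it cuts the rectangle into two strips of order $1$. On the rectangle $\tau_1,\tau_2>T$ both payments are constant. Thus the two payments are piecewise Lipschitz on strips of order $1$, and on the boundaries they take their values from a common adjacent piece. The same is true of their linear combinations and of their quotient, which is the integrand used in \cite{hi}. By Corollary \ref{plane}, the upper and lower bounds differ by $O(\log n/n)$, both for the maximum and for the minimum. With the above convention for ties, this proves the convergence which was observed numerically in \cite{hi}.

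\section{Conclusions}
The assignment method gives converging two-sided bounds for a large class of discontinuous integrands in every dimension. Its error is governed by the distance from a point to a cube on which the integrand is almost as large. The order of our estimate is optimal among bounds which do not depend on the dimension, and it is optimal for polygons in the plane. For polyhedra in dimension three a power rate always holds, but there is no uniform exponent.\\

Two questions remain open. The examples of Theorem \ref{sharp} have growing dimension, and we do not know the best exponent for fixed $d$ and $\kappa>1$. Nor do we know whether the logarithmic rate of Theorem \ref{cusp} can be replaced by a power of $n$ for semialgebraic pieces when $d\geq3$.

\end{document}
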